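# Linear program size for rank-based estimation and resampling with censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ₁ regularized Gehan estimator and its perturbed versions can be computed from a linear program with constraints for pairs of subjects. We ask how many inequalities are needed by programs that are valid for all residual vectors, when at least a fixed fraction of the $n$ subjects fail. For the estimator itself, the answer is of order $n\log n$.

For resampling, we consider a fixed constraint set with the multipliers as objective coefficients. Covering all multiplier vectors with largest-to-smallest ratio at most $R\le\sqrt n$ takes $nR$ inequalities, up to logarithmic factors. For independent nonnegative multipliers with a common law, $n^{1+o(1)}$ inequalities suffice with high probability if and only if all positive and negative moments are finite.

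In particular, standard exponential multipliers need between $n^{4/3}$ and $n^{3/2}$ inequalities, up to logarithmic factors. The exponent $3/2$ is optimal among programs that treat the failures and the risk set as separate samples. A two-point law with the same mean and variance needs only $O(n\log^3n)$.

**Keywords** Accelerated failure time model; Extended formulation; Gehan loss; Linear programming; Random perturbation; Sorting network

## 1 Introduction

In the accelerated failure time model

$$\log T_i=\beta_0^TX_i+\varepsilon_i,\qquad i=1,\dots,n,$$

the error law is unknown, and the $p$-vector $\beta_0$ is commonly estimated by ranks. Let $\tilde T_i$ be the possibly censored time, put $e_i(\beta)=\log\tilde T_i-\beta^TX_i$, and number the subjects so that the observed failures are $1,\dots,d$. For $e\in\mathbb R^n$ and $z\in[0,\infty)^d$, write

$$g(y,e)=\sum_{j=1}^n(e_j-y)^+,\qquad F_z(e)=\sum_{i=1}^dz_i\,g(e_i,e).$$

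Xu, Leng and Ying (2010) select variables by minimizing

$$n^{-2}F_z\{e(\beta)\}+\sum_{j=1}^p\lambda_{nj}|\beta_j| \tag{1}$$

with $z=\mathbf 1$. Following Jin et al. (2003), they obtain standard errors by minimizing (1) repeatedly with random multipliers $z=(Z_1,\dots,Z_d)$. Their theory asks for multipliers of mean one and variance one, and their computations use the standard exponential law.

A main attraction of this method is that every minimization is a linear program. That program has of order $dn$ constraints, a recognized obstacle to its use (Cai et al. 2009; Chung et al. 2013; Suder and Molstad 2021). Pairwise losses can be evaluated in nearly linear time (Airola et al. 2010), but fast evaluation does not provide a small linear program. Without censoring or perturbation, the theorem of Goemans (2015) on the permutahedron gives the optimal size $\Theta(n\log n)$. With censoring, the loss is, up to a linear term, a signed combination of losses of that kind. In general, subtraction can increase the required size exponentially (Black et al. 2026). We know of no earlier subquadratic formulation that covers general censoring or perturbation.

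Here we study the number of inequalities in programs that are valid for every residual vector, with $d$ proportional to $n$. We first show that censoring does not change the order $n\log n$. Our main results concern a single constraint set that serves all the perturbations, with the multipliers as objective coefficients. Its size depends polynomially on the spread of the multipliers. Thus laws that are interchangeable in the first-order theory differ greatly in the size they require, and the exponential law does not permit nearly linear size.

Section 2 defines the programs and treats the estimator. Section 3 gives the bounds for resampling. Multivariate data are considered in Sect. 4, and four multiplier laws are compared in Sect. 5. Section 6 discusses what remains open. The Appendix contains the proofs.

## 2 Linear programs for the Gehan loss

A *program* is a finite system of linear equations and weak linear inequalities in $e\in\mathbb R^n$, $t\in\mathbb R^d$ and auxiliary variables. For every $e$, it must have a solution with

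$$t_i=g(e_i,e),\qquad i=1,\dots,d. \tag{2}$$

Its *size* is the number of inequalities, as is usual for extended formulations (Yannakakis 1991). It is *exact at $z$* if every solution satisfies $z^Tt\ge F_z(e)$.

For an exact program, the minimum of $z^Tt$ at fixed $e$ is $F_z(e)$. Substituting $e=e(\beta)$ and adding $2p$ inequalities for the penalty therefore gives precisely the minimizers of (1).

A *two-sample program* has further variables $y\in\mathbb R^d$. It is defined in the same way, with $g(y_i,e)$ in place of $g(e_i,e)$ and with $(y,e)$ arbitrary. Adding the equations $y_i=e_i$ turns it into a program of the same size. The usual pairwise formulation,

$$t_i=\sum_j\xi_{ij},\qquad \xi_{ij}\ge0,\qquad \xi_{ij}\ge e_j-y_i, \tag{3}$$

is a two-sample program of size $2dn$ that is exact at every $z\ge0$.

The theorems assume that, for some fixed $\kappa>0$,

$$\text{(C)}\qquad \kappa n\le d\le n.$$

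Bounds are for all sufficiently large $n$. The positive constants $c$ and $C$ depend only on $\kappa$ and, where one is specified, on the multiplier law.

**Theorem 1** (The estimator) *There is a two-sample program of size $O(n\log n)$ that is exact at $\mathbf 1$. Every program that is exact at some vector with positive entries has size at least $\log_2d!$. Under* (C), *the optimal size for the estimator is therefore $\Theta(n\log n)$.*

**Remark 1.** Requirement (2) costs nothing when the multipliers have a density. Fix $e$, and suppose that a linear system gives $\min z^Tt=F_z(e)$ for a set of $z$ of positive Lebesgue measure. The minimizers can be chosen from a finite set. One of them gives the value $F_z(e)$ on a set of positive measure, and so satisfies (2).

## 3 Perturbation and the choice of multipliers

Let $m(R)$ be the least size of a program that is exact at every $z\in[1,R]^d$. Define $m'(R)$ likewise for two-sample programs. Exactness is unchanged by positive rescaling of $z$, so $R$ is the permitted ratio of the largest multiplier to the smallest.

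**Theorem 2** (Bounded ratio) *Under* (C), *uniformly in $R\ge1$,*

$$\frac{c\,n\min(R,\sqrt n)}{\log^3n}\le m(R)\le m'(R)\le C\,n\min(R,n)\log^3n,$$

*and $m'(R)\ge c\,n\min(R,n)/\log^3n$.*

Up to logarithmic factors, the optimal size is thus $nR$ for $R\le\sqrt n$. For two-sample programs, this remains true up to $R=n$.

Now let $Z_1,\dots,Z_d$ be independent copies of a nonnegative variable $Z$ with mean one, whose law does not depend on $n$. Let $m_n$ be the least size of a nonrandom program that is exact at $(Z_1,\dots,Z_d)$ with probability at least $1/2$. Define $m_n'$ likewise for two-sample programs. The upper bounds below are attained with probability of exactness tending to one.

**Theorem 3** (Moment criterion) *Assume* (C).

- **a.** *If $EZ^s<\infty$ for every real $s$, then both $m_n$ and $m_n'$ are $n^{1+o(1)}$.*
- **b.** *Otherwise there is an $\eta>0$ such that $m_n\ge n^{1+\eta}$ for infinitely many $n$.*

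An atom at zero counts as making the negative moments infinite. When the lower tail is regular, the exponents can be given explicitly.

**Theorem 4** (Lower tail) *Assume* (C). *Suppose that, for some $\alpha\ge0$ and positive $c_1,c_2,c_3$,*

$$c_1x^\alpha\le P(Z\le x)\le c_2x^\alpha\quad(0<x\le1),\qquad E\exp(c_3Z)<\infty.$$

*Then*

$$\frac{c\,n^{1+1/(2+\alpha)}}{\log^3n}\le m_n\le m_n',\qquad
\frac{c\,n^{1+1/(1+\alpha)}}{\log^3n}\le m_n'\le C\,n^{1+1/(1+\alpha)}\log^6n.$$

**Remark 2.** These lower bounds measure the cost of sharing the constraints between draws. Standard exponential multipliers all lie in $[n^{-2},n]$ with probability tending to one. They then fall into $O(\log n)$ classes with ratio at most two. Applying Proposition 3 of the Appendix to each class gives a program of size $O(n\log^3n)$, but it must be rebuilt for each draw.

## 4 Multivariate failure time data

The upper bound of Theorem 1 also covers the three multivariate estimators of Xu et al. (2010). Multiple events give one Gehan loss for each event type, and clustered data give the Gehan loss of the pooled residuals. For recurrent events, the loss is proportional to $\sum_ig(y_i,e)$, where $y$ lists the residuals of the event times and $e$ those of the follow-up times.

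In each case, Proposition 1 represents the loss with $O(N\log N)$ inequalities, where $N$ is the total number of residuals. Resampling schemes that weight a pair by $Z_iZ_j$ are not covered by our results.

## 5 Four examples

Each law in Table 1 has mean one and variance one.

**Table 1** Size of a shared constraint set under (C), with logarithmic factors omitted

| Law of $Z$ | Lower bound for all programs | Optimal two-sample size |
|---|---|---|
| Poisson with mean 1 | $n^{3/2}$ | $n^2$ |
| Standard exponential | $n^{4/3}$ | $n^{3/2}$ |
| $\log Z\sim N(-\tfrac12\log2,\ \log2)$ | $n$ | $n^{1+o(1)}$ |
| $P(Z=\tfrac12)=\tfrac45,\ P(Z=3)=\tfrac15$ | $n$ | $n$ |

The first two rows are the cases $\alpha=0$ and $\alpha=1$ of Theorem 4, and the third follows from Theorems 1 and 3. For the last row, take $R=6$ in Theorem 2. One program of size $O(n\log^3n)$ is then exact for the estimator and for every possible perturbation.

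## 6 Discussion

When a fixed fraction of the subjects fail, the quadratic program for the Gehan estimator can be reduced to order $n\log n$ and no further. Resampling on a shared constraint set retains nearly all of this saving exactly when the multiplier law has all positive and negative moments.

We have not determined the exponent for general programs when $R>\sqrt n$, or for the laws in Theorem 4. For exponential multipliers, it lies between $4/3$ and $3/2$. Any improvement on $3/2$ must use the fact that the failure residuals also belong to the risk set.

The bounds concern formulation size and do not give running times. The lower bounds do not apply to programs tailored to one data set. The upper bounds inherit the large constant of the sorting network of Ajtai et al. (1983). The networks of Batcher (1968) avoid that constant at the cost of one more logarithm. We have not tested the programs numerically.

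## Appendix: Proofs of Theorems 1–4

Proposition 1 represents an unweighted sum over pairs. Propositions 2 and 3 extend this to weighted sums, and Proposition 4 gives the main lower bound.

We shall often impose several two-sample programs together, with common $(y,e,t)$ and separate auxiliary variables. Their sizes add. The combined program is exact at any nonnegative combination of vectors at which some component is exact. A component may involve only some of the failures, in which case its multiplier vectors are padded with zeros.

### Upper bounds

Ajtai et al. (1983) proved that $a$ numbers can be sorted by a fixed network of $O(a\log a)$ comparators. Following Goemans (2015), replace a comparator with inputs $x_1,x_2$ and outputs $x_1',x_2'$ by

$$x_1'+x_2'=x_1+x_2,\qquad x_1'\ge x_1,\qquad x_1'\ge x_2,$$

and require the final output $\hat x$ to be nonincreasing. Denote this system by $x\rightsquigarrow\hat x$. The sorted vector is a feasible output. At each comparator, the input pair is a convex combination of the output pair and its transposition. Hence

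$$x\rightsquigarrow\hat x\quad\Longrightarrow\quad f(x)\le f(\hat x)\ \text{ for every symmetric convex } f. \tag{4}$$

**Proposition 1** *For $x\in\mathbb R^a$ and $y\in\mathbb R^b$, let $\Lambda(x,y)=\sum_{i,j}(x_i-y_j)^+$. The set $\{(x,y,\tau):\tau\ge\Lambda(x,y)\}$ is the projection of a linear system with $O\{(a+b)\log(a+b)\}$ inequalities.*

**Proof.** As in Kaibel and Pashkovich (2011), we sort first and then use a description that is valid for sorted vectors. The function $W(x)=\sum_{i<j}|x_i-x_j|$ is symmetric and convex, and it is linear on nonincreasing vectors. Writing $(x,y)$ for the concatenation, we have

$$2\Lambda(x,y)=W(x,y)-W(x)-W(y)+b\sum x_i-a\sum y_j.$$

Impose $x\rightsquigarrow\hat x$, $y\rightsquigarrow\hat y$, $(\hat x,\hat y)\rightsquigarrow w$ and the linear inequality

$$2\tau\ge W(w)-W(\hat x)-W(\hat y)+b\sum\hat x_i-a\sum\hat y_j.$$

By (4), $\tau\ge\Lambda(\hat x,\hat y)\ge\Lambda(x,y)$. Exact sorting shows that every $\tau\ge\Lambda(x,y)$ is feasible. ∎

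Let $H=\lceil\log_2(n+1)\rceil$, and let $K\ge1$ be an integer. For $0\le r<H$, let $\mathcal P_r$ partition $\{0,\dots,n\}$ according to the residue of $\lfloor k/2^r\rfloor$ modulo $4K+2$.

**Proposition 2** *For each $\nu\in\{0,\dots,n\}$, there are functions $\phi_{\nu r}$, constant on the cells of $\mathcal P_r$, such that*

$$\sum_{r=0}^{H-1}\phi_{\nu r}(k)=k-\nu,\qquad \phi_{\nu r}(\nu)=0,\qquad \frac{\phi_{\nu r}(k)}{k-\nu}\ge-\frac2K\quad(k\ne\nu).$$

**Proof.** Put $\delta_r=\lfloor k/2^r\rfloor-\lfloor\nu/2^r\rfloor$. Then $\delta_0=k-\nu$, $\delta_H=0$ and $|\delta_r-2\delta_{r+1}|\le1$. Let $\chi$ have period $2K+1$ and agree with the sign function on $\{-K,\dots,K\}$. Define

$$\phi_{\nu r}(k)=2^r\{\delta_r-2\delta_{r+1}+2\chi(\delta_{r+1})-1_{\{r\ge1\}}\chi(\delta_r)\}.$$

This depends on $k$ only through $\lfloor k/2^r\rfloor$ modulo $4K+2$. It vanishes at $k=\nu$, and its sum over $r$ telescopes to $\delta_0$.

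Suppose that $k>\nu$, so that all $\delta_r\ge0$. There are three cases.

- If $\delta_{r+1}=0$, then $\delta_r\in\{0,1\}$ and $\phi_{\nu r}(k)\ge0$.
- If $1\le\delta_{r+1}\le K$, then $\phi_{\nu r}(k)\ge2^r(-1+2-1)=0$.
- If $\delta_{r+1}>K$, then $k-\nu\ge K2^{r+1}$, while $\phi_{\nu r}(k)\ge-4\cdot2^r$.

For $k<\nu$, the same argument applies with the signs reversed. ∎

**Proposition 3** *For $n\ge2$, $1\le d\le n$ and $R\ge1$, there is a two-sample program of size $O(Rd\log^3n+n\log^2n)$ that is exact on $[1,R]^d$.*

**Proof.** Take $K=\lceil2HR\rceil$. Impose $e\rightsquigarrow v=(v_1,\dots,v_n)$, and add variables $v_0\ge v_1$ and $v_{n+1}\le v_n$. For $0\le k\le n$, put $\gamma_k=v_k-v_{k+1}$, and let $L_k(y)$ be the length of $[v_{k+1},v_k]\cap[y,\infty)$. For $v_{n+1}\le y\le v_0$,

$$\sum_kL_k(y)=v_0-y,\qquad \sum_kkL_k(y)=g(y,v).$$

Introduce variables $\ell_{ik}$, unrestricted in sign, and impose

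$$\sum_k\ell_{ik}=v_0-y_i,\qquad \sum_kk\,\ell_{ik}=t_i. \tag{5}$$

For a cell $E=\{k_1<\dots<k_M\}$ of some $\mathcal P_r$, put

$$h_{iE}=\sum_{k\in E}\ell_{ik},\qquad \zeta_j=\gamma_{k_1}+\dots+\gamma_{k_j},\qquad \zeta_0=0.$$

Given $0\le h\le\zeta_M$, fill the capacities $\gamma_{k_1},\gamma_{k_2},\dots$ in this order with a total amount $h$. This *greedy filling* puts $\theta_{k_j}=(h-\zeta_{j-1})^+-(h-\zeta_j)^+$ at $k_j$. Summation by parts gives

$$\sum_{k\in E}k\theta_k=\Gamma_E(h):=k_1h+\sum_{j=1}^{M-1}(k_{j+1}-k_j)(h-\zeta_j)^+.$$

Our remaining constraints are $0\le h_{iE}\le\zeta_M$, for every $i$ and every cell, and

$$\sum_it_i\ge\sum_{E\in\mathcal P_r}\sum_i\Gamma_E(h_{iE}),\qquad 0\le r<H. \tag{6}$$

*Size.* Within a cell, the gaps $k_{j+1}-k_j$ take at most two values. Hence $\sum_i\Gamma_E(h_{iE})$ is a linear form plus a nonnegative combination of at most two functions $\Lambda$, each with at most $d+|E|$ arguments. Each partition has at most $4K+2$ cells. By Proposition 1, each constraint in (6) costs $O\{(Kd+n)\log n\}$ inequalities. Summing over $r$ gives the stated size, which also covers the other constraints.

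*Feasibility.* Given $(y,e)$, sort $e$ exactly, choose $[v_{n+1},v_0]$ to contain all entries of $y$ and $e$, and take $\ell_{ik}=L_k(y_i)$. Then $t_i=g(y_i,e)$. These lengths form the greedy filling in each cell, so (6) holds with equality.

*Exactness.* Take any solution. The bounds on $h_{iE}$ and (5) imply $v_{n+1}\le y_i\le v_0$. Choose $\nu_i$ with $v_{\nu_i+1}\le y_i\le v_{\nu_i}$. Let $\theta^r_{ik}$ be the greedy fillings of the cells $E\in\mathcal P_r$ with amounts $h_{iE}$. Define

$$s_i=t_i-g(y_i,v),\qquad s_i^r=\sum_k(k-\nu_i)\{\theta^r_{ik}-L_k(y_i)\}.$$

Every term of $s_i^r$ is nonnegative, because $L_k(y_i)=\gamma_k$ for $k<\nu_i$ and $L_k(y_i)=0$ for $k>\nu_i$.

The quantities $\ell_{ik}$, $\theta^r_{ik}$ and $L_k(y_i)$ have the same sum over $k$. Therefore $s_i^r=\sum_{E\in\mathcal P_r}\Gamma_E(h_{iE})-g(y_i,v)$, and (6) gives

$$\sum_is_i\ge\sum_is_i^r\ge0.$$

Also, $\ell_{ik}$ and $\theta^r_{ik}$ have the same sum on each cell of $\mathcal P_r$. By Proposition 2,

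$$s_i=\sum_k(k-\nu_i)\{\ell_{ik}-L_k(y_i)\}
=\sum_r\sum_k\phi_{\nu_ir}(k)\{\theta^r_{ik}-L_k(y_i)\}\ge-\frac2K\sum_rs_i^r.$$

With $s_i^-=\max(-s_i,0)$, it follows that $\sum_is_i^-\le(2H/K)\sum_is_i\le R^{-1}\sum_is_i$. For $z\in[1,R]^d$, we obtain

$$\sum_iz_is_i\ge\sum_is_i-(R-1)\sum_is_i^-\ge0.$$

Finally, $g(y_i,v)\ge g(y_i,e)$ by (4), which proves exactness. ∎

### Lower bounds

We begin with the factorization method of Yannakakis (1991). Fix a program of size $m$. For each $A\subseteq\{1,\dots,d\}$, fix a solution satisfying (2), with $e$ the indicator vector of $A$. For a two-sample program, take instead $y$ to be the indicator of $A$ and $e$ the indicator of $\{1,\dots,|A|\}$. Let $b_h(A)\ge0$ be the slack of the $h$th inequality at this solution. These numbers do not depend on the multipliers.

Let $\pi$ be an ordering of the failures. Write $\pi[k]=\{\pi_1,\dots,\pi_k\}$ for its prefixes, and put $w_l=z_{\pi_l}$. In the general and two-sample cases respectively, the loss is bounded below by the linear forms

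$$\sum_lw_l\sum_{j<l}(e_{\pi_j}-e_{\pi_l})\qquad\text{and}\qquad\sum_lw_l\sum_{j\le l}(e_j-y_{\pi_l}).$$

At the solution chosen for $A$, the excess of $z^Tt$ over this form is, respectively,

$$S(A)=\sum_{j<l}(w_j+w_l)1_{\{\pi_j\notin A,\ \pi_l\in A\}}, \tag{7}$$

$$S(A)=\sum_{l:\,\pi_l\in A}w_l(l-|A|)^++\sum_{l:\,\pi_l\notin A}w_l(|A|-l)^+. \tag{8}$$

Both expressions vanish on every prefix of $\pi$.

Farkas' lemma states that an affine function that is nonnegative on a nonempty polyhedron equals, on that polyhedron, a nonnegative constant plus a nonnegative combination of the slacks. If the program is exact at $z$, this applies to the excess. The constant is zero because $S(\emptyset)=0$. Thus there are $a_h\ge0$, depending on $z$ and $\pi$, such that

$$S(A)=\sum_{h=1}^ma_hb_h(A)\quad\text{for all }A. \tag{9}$$

In particular, if $a_h>0$, then $b_h$ vanishes on all prefixes of $\pi$.

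**Proposition 4** *Let $\rho\ge2$ be an integer. Put $D=\rho$ for a general program and $D=1$ for a two-sample program, and assume $6\rho D\le d$. Suppose that a nonzero vector $z\ge0$ has at least $3\rho D$ entries not exceeding $\rho^{-1}\max_iz_i$. If the program is exact at a uniformly random permutation of $z$ with probability at least $\vartheta$, then*

$$m\ge\frac{\vartheta d\rho}{208u^3},\qquad u=\lceil2\log_2d\rceil.$$

**Proof.** We bound the average contribution of a single term in (9), in the manner of Fawzi and Parrilo (2016).

Scale so that $\max_iz_i=1$. Let $q$ range over $I=\{\rho D,\dots,d-D-\rho D\}$, which has at least $d/2$ elements. For each $q$, fix an arrangement $w^q$ of the entries of $z$ such that $w^q_{q+D}=1$ and all other entries in positions $q+1-\rho D,\dots,q+D+\rho D$ are at most $1/\rho$.

Given $(\pi,q)$, assign the multiplier $w_l^q$ to subject $\pi_l$, and let $S_{\pi q}$ be the corresponding function (7) or (8). If the program is exact at this assignment, fix coefficients $a_h(\pi,q)$ as in (9). Otherwise set them to zero. In either case,

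$$a_h(\pi,q)\,b_h(A)\le S_{\pi q}(A)\quad\text{for all }A. \tag{10}$$

The set $B(\pi,q)=\pi[q-1]\cup\{\pi_{q+D}\}$ satisfies $D\le S_{\pi q}\{B(\pi,q)\}\le2D$. Put $Y_h(\pi,q)=a_h(\pi,q)\,b_h\{B(\pi,q)\}$. For a uniformly random $\pi$,

$$\sum_{h=1}^m\sum_{q\in I}EY_h(\pi,q)\ge\vartheta Dd/2. \tag{11}$$

Fix $h$ and drop it from the notation. We shall bound the tail function

$$G(\omega)=\sum_{q\in I}P\{Y(\pi,q)>\omega\}.$$

*Step 1: few values of $q$ contribute.* This step adapts the random chain argument of Lubell (1966). For an ordering $\sigma$ and $1\le l\le\rho D$, let $\sigma^{ql}$ be obtained by moving the entry in position $q+1-l$ to position $q+D$, keeping the order of the other entries. If $\sigma$ is uniform, so is $\sigma^{ql}$. Moreover, $B(\sigma^{ql},q)=\sigma[q]$.

Suppose that $Y(\sigma^{ql},q)>0$. Then $b(\sigma[q])>0$, while $b$ vanishes on the prefixes of $\sigma^{ql}$. These prefixes include $\sigma[k]$ for $k\le q-l$ and for $k\ge q+D$.

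When $l=1$, this makes $q$ the first index with $b(\sigma[q])>0$. Hence

$$G(0)\le1. \tag{12}$$

For any $l$, the last index $k$ with $b(\sigma[k])>0$ lies in $\{q,\dots,q+D-1\}$. So, for each $\sigma$, at most $D$ values of $q$ have $Y(\sigma^{ql},q)>0$ for some $l$.

*Step 2: few values of $l$ contribute much.* Fix $q$ and $j\in\{1,\dots,\rho\}$. Set $N=jD$ and $\omega_j=26uN/\rho$, and define

$$\mathcal L_q(\sigma)=\{1\le l\le N:Y(\sigma^{ql},q)>\omega_j\}.$$

For $V\subseteq\{1,\dots,N\}$, let $\sigma V$ be obtained from $\sigma$ by exchanging positions $q+1-v$ and $q+D+v$ for all $v\in V$. We claim that

$$S_{\sigma^{ql},q}\{(\sigma V)[q]\}\le\omega_j\qquad\text{whenever } l\in V,\ |V|\le2u. \tag{13}$$

In the ordering $\sigma^{ql}$, the set $(\sigma V)[q]$ occupies positions $1,\dots,q-1$, except for $|V|-1$ holes, together with $|V|$ extra positions beyond $q+D$. It omits position $q+D$, which carries weight one. The holes and extra positions number at most $4u$. They lie in the range $q+1-N,\dots,q+D+N$, which has at most $3N$ positions.

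Every pair counted in (7) lies in this range and involves a hole or an extra position. There are at most $12uN$ such pairs, and at most $2u$ of them involve position $q+D$. Hence (7) is at most $24uN/\rho+2u$. This is at most $\omega_j$, since $N\ge\rho$ in the general case.

In (8), only the holes and extra positions contribute, each at most $2N/\rho$. This proves (13) in both cases.

We next show that the map $(\sigma,U)\mapsto\sigma U$ is injective on the pairs with $U\subseteq\mathcal L_q(\sigma)$ and $|U|=u$. Suppose that $\sigma U=\tilde\sigma\tilde U$ for two such pairs. If $U=\tilde U$, then $\sigma=\tilde\sigma$. Otherwise, choose $l\in U\setminus\tilde U$ and $\tilde l\in\tilde U\setminus U$, and put $V=U\triangle\tilde U$. Then $\tilde\sigma=\sigma V$ and $\sigma=\tilde\sigma V$. By (10) and (13),

$$\omega_j^2<Y(\sigma^{ql},q)\,Y(\tilde\sigma^{q\tilde l},q)
=\{a(\sigma^{ql},q)\,b(\tilde\sigma[q])\}\,\{a(\tilde\sigma^{q\tilde l},q)\,b(\sigma[q])\}\le\omega_j^2,$$

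which is a contradiction.

Injectivity gives $E\binom{|\mathcal L_q(\sigma)|}{u}\le1$. Consequently,

$$P\{|\mathcal L_q(\sigma)|>2u\}\le\binom{2u}{u}^{-1}\le2^{-u}\le d^{-2}.$$

*Step 3: integration.* By Step 1, at most $D$ of the sets $\mathcal L_q(\sigma)$ are nonempty. Therefore

$$N\,G(\omega_j)=\sum_{q\in I}E|\mathcal L_q(\sigma)|\le2uD+|I|Nd^{-2}\le3uD,$$

so $G(\omega_j)\le3u/j$. We have $\omega_j=j\omega_1$ and $Y\le2D\le\omega_\rho$. Using (12) and $\sum_{j<\rho}j^{-1}\le u$, we find

$$\sum_{q\in I}EY(\pi,q)=\int_0^{\omega_\rho}G(\omega)\,d\omega\le\omega_1\Big(1+3u\sum_{j<\rho}\frac1j\Big)\le\frac{104u^3D}{\rho}.$$

This holds for every $h$. Comparison with (11) proves the proposition. ∎

### Proofs of the theorems

**Proof of Theorem 1.** For the upper bound, impose $\sum_it_i\ge\Lambda(e,y)$ by Proposition 1.

The lower bound is the counting argument of Goemans (2015). Let $\mathcal H_\pi$ be the set of $h$ for which $b_h$ vanishes on all prefixes of $\pi$. If $\mathcal H_\pi=\mathcal H_{\tilde\pi}$, then (9) shows that the function (7) for $\pi$ vanishes on all prefixes of $\tilde\pi$. With positive weights, this forces $\pi=\tilde\pi$. Thus $2^m\ge d!$. ∎

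**Proof of Theorem 2.** The upper bound follows from Proposition 3 and (3). For $R<2$, Theorem 1 gives the lower bounds. For $R\ge2$, apply Proposition 4 to $z=(R,1,\dots,1)$ with $\vartheta=1$. Take $\rho=\lfloor\min\{R,(d/6)^{1/2}\}\rfloor$ in the general case and $\rho=\lfloor\min(R,d/6)\rfloor$ in the two-sample case. ∎

For random multipliers, we use Proposition 4 as follows. Suppose that $6\rho D\le d$ and that $(Z_1,\dots,Z_d)$ satisfies the hypothesis on $z$ with probability at least $3/4$. If the program is exact with probability at least $1/2$, then both events hold together with probability at least $1/4$. By exchangeability, some $z$ satisfying the hypothesis has $\vartheta\ge1/4$. Under (C), this gives

$$m\ge c\,n\rho/\log^3n. \tag{14}$$

Also, $EZ=1$ implies that $\max_iZ_i\ge1$ with probability tending to one.

**Proof of Theorem 3.** For part a, fix $\eta>0$ and take $s=2/\eta$. By Markov's inequality, the probability that some $Z_i$ lies outside $[n^{-\eta},n^\eta]$ is at most $(EZ^s+EZ^{-s})/n$. Proposition 3 then gives $m_n'=O(n^{1+2\eta}\log^3n)$. Since $Z>0$ almost surely, Theorem 1 supplies the lower bound.

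For part b, there is an $s>0$ with $EZ^{-s}=\infty$ or $EZ^s=\infty$. By the tail-sum formula for moments, infinitely many integers $\rho$ then satisfy, respectively,

$$P(Z\le1/\rho)\ge\rho^{-s-1}\qquad\text{or}\qquad P(Z\ge2\rho)\ge\rho^{-s-1}.$$

Take $n=\lceil\rho^{s+4}\rceil$ along this sequence. The number of multipliers in the indicated tail is binomial with mean at least $\kappa\rho^3$. It therefore exceeds $3\rho^2$ with probability tending to one.

In the first case, the hypothesis of Proposition 4 follows from $\max_iZ_i\ge1$. In the second case, $\max_iZ_i\ge2\rho$. Since $P(Z\le2)\ge1/2$, at least $3\rho^2$ multipliers are at most two, again with probability tending to one. So (14) applies in both cases, and any $\eta<1/(s+4)$ will do. ∎

**Proof of Theorem 4.** For the lower bounds, take

$$\rho=\lfloor(\kappa c_1n/6)^{1/(2+\alpha)}\rfloor\qquad\text{or}\qquad\rho=\lfloor(\kappa c_1n/6)^{1/(1+\alpha)}\rfloor$$

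in the general or two-sample case, respectively. The number of multipliers not exceeding $1/\rho$ is binomial with mean at least $6\rho D$. In particular, $6\rho D\le d$. This number is at least $3\rho D$ with probability tending to one, so (14) applies.

For the upper bound, use (3) if $\alpha=0$. If $\alpha>0$, put

$$\epsilon=n^{-1/(1+\alpha)},\quad b=\lfloor(4c_2\epsilon^\alpha)^{-1}\rfloor,\quad M=\frac{2\log n}{c_3},\quad J=\lceil2\log_2d\rceil,\quad R=\frac{JM}{\epsilon}.$$

Call an index $i$ *small* if $Z_i<\epsilon$. With probability tending to one, $\max_iZ_i\le M$ and the number of small indices is at most $2c_2d\epsilon^\alpha\le d/(2b)$.

We isolate the small indices by random pooling, as in nonadaptive group testing. Fix a partition of the failures into $\lceil d/b\rceil$ blocks of size at most $b$. Take $J$ independent uniformly permuted copies of it, and regard blocks from different copies as distinct.

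Given multipliers as above, the block of $i$ in one copy contains a small index other than $i$ with probability at most $1/2$. So, with probability at least $1-d2^{-J}\ge1-1/d$, every $i$ lies in a block $B(i)$ that contains no other small index. By Fubini's theorem, we can fix the partitions so that these blocks exist and $\max_iZ_i\le M$, with probability tending to one.

For every block, impose the program of Proposition 3 with ratio $R$. The total size is

$$O\{J(d/b)(Rb\log^3n+n\log^2n)\}=O(n^{1+1/(1+\alpha)}\log^6n).$$

To prove exactness, let $\mu_B=\max\{Z_i:B(i)=B\}$, with $\mu_B=0$ if there is no such $i$. Define vectors $z^B$, supported on $B$, by

$$z_i^B=\frac{\mu_B}{R}\quad\text{for } i\in B,\ B\ne B(i),\qquad
z_i^{B(i)}=Z_i-\sum_{B\ni i,\ B\ne B(i)}\frac{\mu_B}{R}.$$

They sum to $(Z_1,\dots,Z_d)$.

If $i$ is small, no other index chooses a block containing $i$, so $z_i^{B(i)}=Z_i=\mu_{B(i)}$. Otherwise,

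$$\mu_{B(i)}\ge z_i^{B(i)}\ge\epsilon-\frac{(J-1)M}{R}=\frac MR\ge\frac{\mu_{B(i)}}{R}.$$

Thus the entries of $z^B$ on $B$ lie in $[\mu_B/R,\mu_B]$. Each block program is exact at its $z^B$, and the combined program is exact at their sum. ∎
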